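\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle_{T}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Tb}{\overline{\Theta}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Ph}{\widehat{\Psi}}

\begin{document}
\title{Depth in ResNet-Based Adaptive Control: Bounded-Gain Learning of
Low-Dimensional Targets Versus Collapse to Integral Action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The role of depth in adaptive target tracking with pre-activation ResNets is
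analyzed. The plant has $n$ degrees of freedom and a Lipschitz drift that is
dominated by fixed feedback gains. An explicit controller is constructed by
anchoring a ResNet, with one neuron per residual block, at random weights. If
the limit set of the unknown target has box dimension less than $n$, the
root-mean-square tracking error, averaged over time and the anchor, falls to
the disturbance level at a polynomial rate in the depth, while the loop gains
stay bounded. For a target of dimension $n$, the same controller can have a
depth-independent error floor. The existing origin-centered design, with a
scalar learning rate and a spherical search space, behaves differently. Under
its published gain condition, the adapted network loses all dependence on its
input whenever the error of the best constant approximation is at least twice
that of the ideal network plus the disturbance bound. For smooth signals and
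suitably spread and small initial conditions, its tracking error is still
inversely proportional to the depth, because the blocks act as parallel
integrators.
\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{eural} networks (NNs) are used in adaptive control so that
accuracy can come from a learned model instead of from high gain. For linearly
parameterized networks this goal has been met: adding radial basis functions
\cite{Sanner} or random features \cite{Boffi} provably reduces the tracking
error. Lyapunov-based update laws are also available for all layers of a deep
neural network (DNN) \cite{PatilDNN}. Their analysis expands the network about
ideal weights and dominates the Taylor remainder by feedback, or treats it as a
disturbance \cite{PatilBounds,PatilFlow}. Since the remainder bounds do not
decrease as the network grows, these results do not show that depth improves
tracking.

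Residual neural networks (ResNets) are the natural candidates for such a
result. ResNets with one neuron per block are universal approximators
\cite{Lin}, and very deep ResNets train offline as if they were wide
\cite{ChizatWidth}. However, the dimension of the residual stream limits what
can be approximated \cite{Kuehn,Zhou}.

Lyapunov-based ResNet controllers were developed in \cite{PatilRes}. Recently,
Nino et al.\ \cite{Nino} used pre-activation shortcuts and a zeroth block to
track a target with unknown autonomous dynamics. Their search space is chosen
arbitrarily, and the choice of a search space for a prescribed accuracy is left
as an open problem \cite[Remark 1]{Nino}. Their architecture poses a further
difficulty. The zeroth block compresses $4n$ inputs into a residual stream of
dimension $n$, and later blocks cannot recover what it discards.

This work gives conditions under which depth produces learning in this
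architecture, and conditions under which it produces only gain. The main
result, Theorem \ref{thm:learn}, keeps the architecture and the Jacobian update
law, but centers the search space, the leakage, and the network output at an
explicit random anchor. For Lipschitz plants whose drift is dominated by the
fixed feedback gains, the averaged tracking error falls to the disturbance level
polynomially in the depth, at bounded gain, provided that the limit set of the
target has box dimension less than $n$. No convexity, persistence of
excitation, or sliding-mode term is needed. For this controller, the dimension
condition is sharp for every $n$. Two further results describe the
origin-centered design with a scalar learning rate and a spherical search
space. Theorem \ref{thm:collapse} shows that the gain condition of \cite{Nino}
drives every weight except the output biases to zero whenever the ideal network
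is substantially better than a constant. The limit is a
proportional-integral-derivative (PID) controller. Theorem \ref{thm:gain} shows,
for smooth signals and a depth-independent class of initial conditions, that
$b$ residual blocks give an error of order $1/b$ by integral action alone. No
plain DNN with the same gains and search radius achieves this.

Several ideas are borrowed. Subtracting the initial output and scaling a model
so that it stays near its linearization is the lazy training of
\cite{ChizatLazy}. Carrying the input and a running sum through a narrow network
is the register idea of \cite{Kidger}; here both must share the same $n$
coordinates. The approximation argument combines Fourier sampling
\cite{Barron,Rahimi} with a quantitative form of the probabilistic embedding
argument in \cite{Baranski} (see also \cite{Sauer}). That sufficiently strong
weight decay favors degenerate weights is known in offline learning
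\cite{Ziyin}, and a reduction of an adaptive scheme to linear integral control
was given for $\mathcal{L}_1$ adaptive control in \cite{Ortega}. The new point
of Theorem \ref{thm:collapse} is that the stability condition itself forces the
collapse.

\section{Deep Residual Neural Network Model}

Norms are Euclidean for vectors and spectral for matrices. Consider the ResNet
of \cite{Nino} with $b$ residual blocks, input $y_0\triangleq\kappa\in\R^{4n}$,
and output in $\R^n$, and let $m\triangleq b+1$. Let $c_i\in\R^n$ denote the
output bias of block $i$, and let $w_i$ collect its other weights and biases.
Then
\begin{equation}
y_1=c_0+N_0(y_0,w_0),\qquad y_{i+1}=y_i+c_i+N_i(y_i,w_i),\qquad
\Psi(\kappa,\Theta)\triangleq y_{b+1},\label{eq:net}
\end{equation}
for $i\in\{1,\ldots,b\}$, where $\Theta\triangleq(c,w)$ collects all
parameters. Each $N_i$ is a fully connected network with $\ell_i\geq1$ hidden
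layers and no output bias. It is applied to $\kappa$ if $i=0$, and to the
pre-activation $\psi(y_i)$ if $i\geq1$. All activations, including $\psi$, act
componentwise, are smooth, vanish at zero, and have slopes bounded in magnitude
by a constant $\overline{\sigma}$. This covers $\tanh$ and
$\text{Swish}(s)\triangleq s/(1+\ee^{-s})$, which are used in \cite{Nino}. The
case $b=0$ is a plain DNN.

Let $J\triangleq\partial\Psi/\partial\Theta$ and
$P_i\triangleq\partial\Psi/\partial y_{i+1}$. Since $P_i$ is the product of the
matrices $I+\partial N_j/\partial y_j$ over $j>i$,
\begin{equation}
\frac{\partial\Psi}{\partial c_i}=P_i,\qquad
\frac{\partial\Psi}{\partial w_i}=P_i\frac{\partial N_i}{\partial w_i},\qquad
\nm{P_i-I}\leq\exp\Big(\sum_{j=1}^{b}
\Big\Vert\frac{\partial N_j}{\partial y_j}\Big\Vert\Big)-1.\label{eq:jac}
\end{equation}
Because the activations vanish at zero,
\begin{equation}
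w=0\quad\Longrightarrow\quad\Psi=\sum_{i=0}^{b}c_i,\qquad P_i=I,\qquad
\frac{\partial\Psi}{\partial w}=0.\label{eq:dead}
\end{equation}

\section{Problem Formulation}

Consider the plant and the target
\begin{equation}
\ddot q=f(q,\dot q)+g(q,\dot q,t)u+\omega(t),\qquad
\ddot q_d=f_d(q_d,\dot q_d),\label{eq:plant}
\end{equation}
where $q,q_d\in\R^n$, the functions $f,f_d\in\mathcal{C}^1$ are unknown, $g$ is
known and has a right inverse $g^{+}$, and $\omega$ is continuous with
$\nm{\omega(t)}\leq\overline{\omega}$. For a gain $k_1>0$, define
\[
e\triangleq q_d-q,\quad r\triangleq\dot e+k_1e,\quad z\triangleq(e,r),\quad
x\triangleq(q_d,\dot q_d),\quad\kappa\triangleq(q,\dot q,q_d,\dot q_d).
\]
The uncertainty $h(\kappa)\triangleq f_d(q_d,\dot q_d)-f(q,\dot q)$ splits as
$h(\kappa)=h_d(x)+\Delta(t,z)$, where
\[
h_d(x)\triangleq f_d(x)-f(x),\qquad
\Delta(t,z)\triangleq f(q_d,\dot q_d)-f(q_d-e,\dot q_d-r+k_1e).
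\]
Let $H(t)\triangleq h_d(x(t))-\omega(t)$.

\begin{assumption}\label{as:target}
There is a constant $\overline{x}$ such that $\nm{x(t)}\leq\overline{x}$ for all
$t\geq0$.
\end{assumption}

Under Assumption \ref{as:target}, $x(t)$ approaches its compact limit set
$X\subset\R^{2n}$. The target is said to have \emph{dimension at most $d$} if
there is a constant $C_X$ such that, for every $\rho\in(0,1]$, the set $X$ is
covered by at most $C_X\rho^{-d}$ balls of radius $\rho$ centered in $X$. This
holds with $d=1$ for a periodic orbit, with $d=\dim X$ for a smooth torus, and
in general for every $d$ greater than the upper box dimension of $X$.

Let $\av{\cdot}$ denote the time average over $[0,T]$. The control objective is
to make $\av{\nm{z}^2}$ small by increasing only the depth, with the gains and
the size of each block fixed.

\section{Control Synthesis}

\subsection{Residual Neural Network Function Approximation}\label{sec:approx}

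Select $\psi=\text{Swish}$, a zeroth block with $n$ hidden neurons, and residual
blocks with one hidden neuron:
\[
N_0=W_1\tanh(W_0\kappa+\beta_0),\qquad
N_i=v_i\tanh\big(a_i^{\top}\psi(y_i)+\beta_i\big),
\]
where $v_i,a_i\in\R^n$. Such a network is constant along $\ker W_0$, so it is
not a universal approximator at any depth. It will approximate $h_d$ only near
$X$. Define the scales
\[
K\triangleq m^{1/(24n+32)},\qquad R\triangleq K^{3n+3},\qquad
S\triangleq K^{6n+8},
\]
which satisfy $S^2=\sqrt m$ and $KR^2/S=1/K$. Let $\overline{\tau}$ be the
smallest zero of the cosine above $(3\sqrt n+1)K$. Draw the following
independently: a matrix $A\in\R^{n\times2n}$ with independent entries uniform on
$[-1,1]$; vectors $\alpha_1,\ldots,\alpha_b\in\R^n$ with density proportional to
$(1+\nm{\alpha})^{-3n-1}$ on $\{\nm{\alpha}\leq K\}$; and scalars
$\tau_1,\ldots,\tau_b$ uniform on $[-\overline{\tau},\overline{\tau}]$. The
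\emph{anchor} $\Theta^{\circ}$ is
\begin{gather*}
W_0^{\circ}=[\,0\ \ A\,],\quad\beta_0^{\circ}=0,\quad W_1^{\circ}=SI,\quad
c_0^{\circ}=2S\mathbf{1},\\
a_i^{\circ}=\alpha_i/S,\quad\beta_i^{\circ}=\tau_i,\quad
v_i^{\circ}=c_i^{\circ}=0\qquad(i\geq1),
\end{gather*}
and the search space is
\begin{equation}
\mho\triangleq\{\Theta:\nm{\Theta-\Theta^{\circ}}\leq\Tb\},\qquad
\Tb\triangleq R/\sqrt m.\label{eq:search}
\end{equation}
This construction depends only on $n$ and $b$. It gives
$\Psi(\kappa,\Theta^{\circ})=S\xi(x)$, where
$\xi(x)\triangleq\tanh(Ax)+2\cdot\mathbf{1}\in[1,3]^n$. Thus the stream carries
a large code for the target state, which the smaller contributions of the
residual blocks barely disturb.

For $\theta\triangleq\Theta-\Theta^{\circ}$, define the matrix $\Lambda(x)$ by
\[
\Lambda(x)\theta\triangleq\sum_{i=0}^{b}(c_i-c_i^{\circ})
+\sum_{i=1}^{b}v_i\phi_i(x),\qquad
\phi_i(x)\triangleq\tanh\big(\alpha_i^{\top}\xi(x)+\tau_i\big),
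\]
so that $\nm{\Lambda}^2\leq2m$. Let
$\Ph\triangleq\Psi(\kappa,\Theta)-\Psi(\kappa,\Theta^{\circ})$. Throughout, $C$
denotes a positive constant that is independent of $b$ and may change from line
to line.

\begin{lem}\label{lem:lin}
For every draw, every $\Theta\in\mho$, and every $\kappa$,
\begin{equation}
\nm{\Ph}\leq\sqrt2R+C(R/S)(1+\nm{\kappa}).\label{eq:crude}
\end{equation}
If $\nm{\kappa}\leq KR$, then also
\begin{equation}
\nm{J-\Lambda(x)}\leq C\sqrt m\,\frac{KR}{S},\qquad
\nm{\Ph-\Lambda(x)\theta}\leq\frac CK,\qquad
\Big\Vert\frac{\partial\Psi}{\partial(q,\dot q)}\Big\Vert\leq\frac{CR}{S}.
\label{eq:lin}
\end{equation}
The constants depend only on $n$.
\end{lem}
\begin{IEEEproof}
Since $S\Tb=R/S$, the zeroth block satisfies
$\nm{y_1-S\xi}\leq C(R/S)(1+\nm{\kappa})$. Moreover,
\[
\nm{y_i-y_1}\leq\sum_{j\geq1}(\nm{v_j}+\nm{c_j})\leq\sqrt{2m}\,\Tb=\sqrt2R
\]
for all $i\geq1$. This proves (\ref{eq:crude}).

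Let $\nm{\kappa}\leq KR$. Then $\nm{y_i-S\xi}\leq CR$. Since
$|\text{Swish}(s)-\max\{s,0\}|\leq1$ and $S\xi$ has positive entries,
$\nm{\psi(y_i)-S\xi}\leq CR$. Hence
\[
|a_i^{\top}\psi(y_i)+\beta_i-\alpha_i^{\top}\xi-\tau_i|
\leq(K/S)CR+CS\Tb\leq CKR/S.
\]
From $\nm{a_i}\leq2K/S$ it follows that
$\nm{\partial N_i/\partial y_i}\leq C\nm{v_i}K/S$. Since $\sum_i\nm{v_i}\leq R$,
(\ref{eq:jac}) yields $\nm{P_i-I}\leq CKR/S$. Therefore each of the $2b+1$
blocks of $J$ that correspond to $c_i$ or $v_i$ differs from the matching block
of $\Lambda$ by at most $CKR/S$. The blocks for $(a_i,\beta_i)$, $i\geq1$, have
norm at most $CS\nm{v_i}$, and hence joint norm at most $CS\Tb\leq C$. The blocks
for $(W_0,\beta_0,W_1)$ have norm at most
$CS(1+\nm{\kappa})\leq C\sqrt m\,KR/S$. This proves the first bound in
(\ref{eq:lin}). Integrating it along the segment from $\Theta^{\circ}$ to
$\Theta$ gives the second. The third holds because the columns of $W_0$ that
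multiply $(q,\dot q)$ have norm at most $\Tb$.
\end{IEEEproof}

\begin{lem}\label{lem:approx}
Let Assumption \ref{as:target} hold, let the target have dimension at most
$d<n$, and let $\eta\triangleq K^{-(n-d)/(2n+2)}$. For all sufficiently large
$b$, there is a random vector $\theta^{\ast}$ with
$\nm{\theta^{\ast}}\leq\Tb/2$ such that
\[
\Ex\nm{h_d(x)-\Lambda(x)\theta^{\ast}}^2\leq C\eta^2
\]
whenever $\nm{x}\leq\overline{x}$ and ${\rm dist}(x,X)\leq1/K$.
\end{lem}
\begin{IEEEproof}
Note that $1/K\leq\eta\leq1$. The first step is to recover $h_d$ from the code
$\xi$. Cover $X$ by at most $C_XK^d$ balls of radius $1/K$ with centers
$x_j\in X$. Call $x_j$ \emph{good} if $\nm{A(x_j-x_l)}>1/(\eta K)$ for every $l$
with $\nm{x_j-x_l}>\eta$. For $v\neq0$ and $\delta>0$, conditioning on all
columns of $A$ except the one that multiplies the largest entry of $v$ gives
$\mathbb{P}(\nm{Av}\leq\delta)\leq(\sqrt{2n}\,\delta/\nm{v})^n$. Thus
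\begin{equation}
\mathbb{P}(x_j\text{ is not good})\leq CK^d(\eta^2K)^{-n}=C\eta^2.
\label{eq:bad}
\end{equation}
On $\{\nm{x}\leq\overline{x}\}$, the function $h_d$ is bounded and Lipschitz,
and $\nm{A(x-x')}/C\leq\nm{\xi(x)-\xi(x')}\leq C\nm{x-x'}$. Hence there is a
constant $C_0$ such that any two good points satisfy
\[
\nm{h_d(x_j)-h_d(x_l)}\leq C_0\eta+C_0\eta K\nm{\xi(x_j)-\xi(x_l)}.
\]
Define $G:\R^n\to\R^n$ componentwise as the minimum of
$h_d(x_l)+C_0\eta K\nm{y-\xi(x_l)}\mathbf{1}$ over the good points, with $G=0$
if there are none. Clip its components at
$\pm\max_{\nm{x}\leq\overline{x}}\nm{h_d(x)}$, and multiply it by a fixed smooth
compactly supported function that equals one on $[1,3]^n$. The result is
bounded by $C$, is $C\eta K$-Lipschitz, and satisfies
$\nm{G(\xi(x_j))-h_d(x_j)}\leq C\eta$ at good points. Each $x$ in the statement
lies within $2/K$ of some $x_j$. The error $\nm{G(\xi(x))-h_d(x)}$ is at most
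$C\eta$ if $x_j$ is good, and at most $C$ otherwise. By (\ref{eq:bad}),
\begin{equation}
\Ex\nm{G(\xi(x))-h_d(x)}^2\leq C\eta^2.\label{eq:decode}
\end{equation}

The second step is to represent $G$ by the residual blocks. Fix a real Schwartz
function $\varphi$ with integral one whose Fourier transform is supported in
the unit ball. The convolution $G_K$ of $G$ with $K^n\varphi(K\,\cdot)$
satisfies $\nm{G_K-G}\leq C\eta$ everywhere, and
\[
G_K(y)={\rm Re}\int_{\nm{\alpha}\leq K}\widehat G_K(\alpha)
\ee^{\ii\alpha^{\top}y}\,\dd\alpha,\qquad\nm{\widehat G_K(\alpha)}\leq C.
\]
With $\mathsf{c}\triangleq\pi/\sinh(\pi/2)$, one has
$\mathsf{c}\,\ee^{\ii s}=\int_{\R}{\rm sech}^2(s+\tau)\ee^{-\ii\tau}\dd\tau$.
Truncating this integral and integrating by parts yields, for
$|s|\leq3\sqrt nK$,
\[
\mathsf{c}\,\ee^{\ii s}=\ii\int_{-\overline{\tau}}^{\overline{\tau}}
\tanh(s+\tau)\ee^{-\ii\tau}\dd\tau+O(\ee^{-2K}),
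\]
because the boundary term is $2\cos\overline{\tau}+O(\ee^{-2K})$. Substitute
$s=\alpha^{\top}y$ and divide by the density of $(\alpha_i,\tau_i)$, which is at
least $K^{-3n-2}/C$ on its support. This gives a function $\varrho$, depending
on $A$, with $\nm{\varrho}\leq CK^{3n+2}=CR/K$ and
\[
G_K(y)=\Ex\big[\varrho(\alpha_i,\tau_i)\tanh(\alpha_i^{\top}y+\tau_i)
\,\big|\,A\big]+O(K^n\ee^{-2K}),\qquad y\in[1,3]^n.
\]
Let $\theta^{\ast}$ have the entries
$v_i^{\ast}\triangleq\varrho(\alpha_i,\tau_i)/b$, and zeros elsewhere. Then
$\nm{\theta^{\ast}}\leq CR/(K\sqrt b)\leq\Tb/2$ for large $b$. Given $A$, the
vector $\Lambda(x)\theta^{\ast}$ is an average of $b$ independent terms, and its
variance is at most $CR^2/b\leq C\eta^2$. Combining these bounds with
(\ref{eq:decode}) proves the lemma.
\end{IEEEproof}

\subsection{Control Design}

From now on, $\theta\triangleq\Th-\Theta^{\circ}$, where $\Th$ is the weight
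estimate, and $J$ and $\Ph$ are evaluated at $(\kappa,\Th)$. The control input
and the update law are
\begin{align}
u&=g^{+}\big((1-k_1^2)e+(k_1+k_2)r+\Ph\big),\label{eq:u}\\
\dot\theta&={\rm proj}_{\mho}\big(\Gamma(J^{\top}r-k_3\theta)\big),\qquad
\nm{\theta(0)}\leq\Tb,\label{eq:update}
\end{align}
where $k_2>0$ and $k_3\geq0$. Two designs are considered, each with a constant
$\gamma>0$.
\begin{itemize}
\item The \emph{anchored design} uses the network, the anchor, and the search
space of Section \ref{sec:approx}, with $\Gamma=(\gamma/m)I$.
\item The \emph{origin-centered design} uses any network (\ref{eq:net}), with
$\Theta^{\circ}=0$, a ball $\mho$ of any radius $\Tb$, $\Gamma=\gamma I$, and
$k_3>0$. Then $\Ph=\Psi$, and (\ref{eq:u})--(\ref{eq:update}) is the controller
of \cite{Nino}.
\end{itemize}

The projection is that of \cite[Appendix E]{Krstic}, with an inner radius
$\underline{\Theta}\in[\Tb/2,\Tb]$. It keeps $\nm{\theta}\leq\Tb$ and has the
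form ${\rm proj}_{\mho}(v)=v-\mu\theta$, where $\mu\geq0$,
$\mu\nm{\theta}^2\leq\max\{\theta^{\top}v,0\}$, and $\mu=0$ if
$\nm{\theta}<\underline{\Theta}$. In particular,
\begin{equation}
\nm{{\rm proj}_{\mho}(v)}\leq2\nm{v},\qquad
\mu(\theta^{\ast}-\theta)^{\top}\theta\leq0\quad\text{if }
\nm{\theta^{\ast}}\leq\underline{\Theta}.\label{eq:proj}
\end{equation}
Solutions are absolutely continuous, and differential inequalities hold almost
everywhere. Substituting (\ref{eq:u}) into (\ref{eq:plant}) yields
\begin{equation}
\dot e=r-k_1e,\qquad\dot r=-k_2r-e+\Delta(t,z)+H(t)-\Ph.\label{eq:loop}
\end{equation}

\begin{assumption}\label{as:gain}
The function $f$ is globally Lipschitz, and there is a constant $k>0$ such that
$-k_1\nm{e}^2-k_2\nm{r}^2+r^{\top}\Delta(t,z)\leq-k\nm{z}^2$ for all $t$ and
$z$.
\end{assumption}

If $L_f$ is the Lipschitz constant of $f$, it suffices that
$k_2>L_f+L_f^2(1+k_1)^2/(4k_1)$. This condition involves neither the network nor
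the desired accuracy.

\section{Stability Analysis}

\subsection{Learning at Bounded Gain}

The network can add gain to the loop in two ways. The derivative
$\partial\Psi/\partial(q,\dot q)$ is a static feedback gain, and
$J\Gamma J^{\top}$ is the gain with which (\ref{eq:update}) integrates $r$ into
the network output. The following theorem bounds both.

\begin{thm}\label{thm:learn}
Consider the anchored design under Assumptions \ref{as:target} and
\ref{as:gain}. There are constants $b_0$ and $C$ such that the following hold
for all $b\geq b_0$, all $z(0)$, and all $\theta(0)$ with
$\nm{\theta(0)}\leq\Tb$.

(a) For every draw, the solution is bounded, and after a finite time
\[
\nm{J\Gamma J^{\top}}\leq3\gamma,\qquad
\nm{\partial\Psi/\partial(q,\dot q)}\leq1/K.
\]

(b) If the target has dimension at most $d<n$, then
\begin{equation}
\limsup_{T\to\infty}\big(\Ex\av{\nm{z}^2}\big)^{1/2}
\leq\frac{\overline{\omega}}{k}+C\,b^{-\frac{n-d}{16(n+1)(3n+4)}}.
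\label{eq:rate}
\end{equation}
In (a) and (b), $b_0$ and $C$ depend only on $n$, the gains, $k$,
$\overline{\omega}$, $\overline{x}$, $C_X$, and the maximum and the Lipschitz
constant of $h_d$ on $\{\nm{x}\leq\overline{x}\}$.

(c) Let $f=0$, $\omega=0$, and
$f_d=-{\rm diag}\{\varpi_1^2,\ldots,\varpi_n^2\}q_d$ with every mode excited,
where $\inf_{j\in\mathbb{Z}^n\setminus\{0\}}\nm{j}^n|j^{\top}\varpi|>0$, as
holds for almost every $\varpi$. Then $X$ is an $n$-torus, and for almost every
$A$ there is a constant $c_A>0$ such that, for all sufficiently large $b$,
\[
\liminf_{T\to\infty}\Ex\big[\av{\nm{z}^2}\,\big|\,A\big]\geq c_A.
\]
\end{thm}
\begin{IEEEproof}
(a) Using (\ref{eq:loop}), Assumption \ref{as:gain}, (\ref{eq:crude}), and
$\nm{\kappa}\leq C(1+\nm{z})$ yields, once $R/S$ is small,
\[
\frac{\dd}{\dd t}\frac{\nm{z}^2}{2}\leq-\frac k2\nm{z}^2+CR\nm{z}.
\]
Hence $\nm{z(t)}\leq\nm{z(0)}\ee^{-kt/2}+CR$, and the solution exists for all
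time. For large $b$ there is therefore a time $t_1$, independent of the draw,
after which $\nm{\kappa}\leq KR$. The two gain bounds follow from
(\ref{eq:lin}), $\nm{\Lambda}^2\leq2m$, and $KR/S\to0$.

(b) Increase $t_1$ so that ${\rm dist}(x(t),X)\leq1/K$ for $t\geq t_1$. Take
$\theta^{\ast}$ from Lemma \ref{lem:approx}, let
$\widetilde\theta\triangleq\theta^{\ast}-\theta$, and consider
\[
V\triangleq\frac12\nm{z}^2+\frac{m}{2\gamma}\nm{\widetilde\theta}^2.
\]
Using (\ref{eq:update})--(\ref{eq:loop}) yields
$\dot V\leq-k\nm{z}^2+r^{\top}(H-\Ph-J\widetilde\theta)+2k_3\Tb^2$. By
(\ref{eq:lin}) and $\nm{\widetilde\theta}\leq2R/\sqrt m$,
\[
\nm{\Ph+J\widetilde\theta-\Lambda(x)\theta^{\ast}}\leq C/K\qquad(t\geq t_1).
\]
Thus the Taylor remainder vanishes as the depth grows. By Young's inequality,
\[
\dot V\leq-\frac k2\nm{z}^2+\frac1{2k}
\Big(\overline{\omega}+\nm{h_d(x)-\Lambda(x)\theta^{\ast}}+\frac CK\Big)^2
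+2k_3\Tb^2.
\]
The value $V(t_1)$, and $z$ on $[0,t_1]$, are bounded independently of the draw.
The target does not depend on the draw, so Lemma \ref{lem:approx} applies at
each $t\geq t_1$. Integrating over $[t_1,T]$, taking expectations, and using
Minkowski's inequality and $\Tb\leq1/K\leq\eta$ bounds the left side of
(\ref{eq:rate}) by $\overline{\omega}/k+C\eta$. The definitions of $\eta$ and
$K$ give (\ref{eq:rate}).

(c) Fix $A$ such that its last $n$ columns are linearly independent, which holds
almost surely. In this part, constants may depend on $A$. Parameterize $X$ by
the phases of the oscillators, which advance with velocity $\varpi$. Time
averages of continuous functions then converge to their means over the torus.

At a point of $X$ with $\dot q_d=0$, the tangent space is $\{0\}\times\R^n$, so
the map $X\ni x\mapsto Ax$ is a local diffeomorphism there. By Sard's theorem,
its image contains a regular value. The map is not onto $\R^n$, so its degree
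modulo two is zero, and this value has two distinct preimages. They have
different positions $q_d$ by the choice of $A$, and hence different values of
$h_d=f_d$. Choose a vector $v$ and disjoint neighborhoods $O_1,O_2$ of the two
points, each mapped diffeomorphically onto the same ball $O$, such that
$v^{\top}h_d$ is larger everywhere on $O_1$ than anywhere on $O_2$. Let
$\varphi\geq0$ be a nonzero smooth function with compact support in $O$, and let
$\mathcal{J}$ be the absolute Jacobian determinant of the map. Define
$\chi\triangleq\mathcal{J}\varphi(Ax)v$ on $O_1$,
$\chi\triangleq-\mathcal{J}\varphi(Ax)v$ on $O_2$, and $\chi\triangleq0$
elsewhere. By a change of variables, the product of $\chi$ with any continuous
function of $Ax$ has mean zero, while $\chi^{\top}h_d$ has positive mean. Scale
$\chi$ so that this mean is one.

The nonzero blocks of $\Lambda^{\top}\chi$ are $m$ copies of $\chi$ and the
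functions $\phi_i\chi$. All have mean zero, and the derivatives of $\phi_i\chi$
up to order $n$ are bounded by $C(1+\nm{\alpha_i})^n$. Dividing their Fourier
coefficients by $\ii j^{\top}\varpi$ gives a smooth function $Q$ on $X$ with
$\frac{\dd}{\dd t}Q(x(t))=\Lambda^{\top}\chi$. Write the mean of $\nm{Q}^2$ as
$mZ^2$. By Parseval's identity and the condition on $\varpi$,
\[
Z^2\leq C+\frac Cm\sum_{i=1}^{b}(1+\nm{\alpha_i})^{2n},
\]
so the choice of the density of $\alpha_i$ gives $\Ex[Z^2\,|\,A]\leq C$.

Here (\ref{eq:loop}) reads $h_d=\dot r+k_2r+e+\Ph$, and
$\Ph=\Lambda\theta+O(1/K)$ for $t\geq t_1$. Multiply by $\chi^{\top}$, average,
and integrate the terms $\chi^{\top}\dot r$ and
$\chi^{\top}\Lambda\theta=\dot Q^{\top}\theta$ by parts. Since $r$, $Q$, and
$\theta$ are bounded, as $T\to\infty$,
\[
1\leq C\av{\nm{z}^2}^{1/2}+\big|\av{Q^{\top}\dot\theta}\big|+C/K+o(1).
\]
By (\ref{eq:proj}) and part (a),
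$\nm{\dot\theta}\leq C(\nm{r}+1/K)/\sqrt m$ for $t\geq t_1$. The Cauchy--Schwarz
inequality then yields
\[
1\leq C(1+Z)\Big(\liminf_{T\to\infty}\av{\nm{z}^2}^{1/2}+\frac1K\Big).
\]
By Markov's inequality, $Z\leq C$ with conditional probability at least $1/2$.
Taking $b$ large and applying Fatou's lemma completes the proof.
\end{IEEEproof}

\begin{rem}
For $d<n$, (\ref{eq:search}) and (\ref{eq:rate}) provide a search space for any
prescribed accuracy above the disturbance level. This addresses
\cite[Remark 1]{Nino} in the mean-square sense along the target, with a search
space that does not contain the origin. It covers every periodic target when
$n\geq2$. The exponent is small and has not been optimized. All weights are
adapted, but the network stays near its linearization, so no advantage over wide
random-feature controllers is claimed. The sensitivity to the target state,
which lies outside the feedback loop, may grow with $b$.
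\end{rem}

\subsection{Collapse of the Origin-Centered Design}

Let $\Omega\subset\R^{4n}$ be compact, and let $L>0$ bound the Taylor remainder
in the sense that
\begin{equation}
\nm{\Psi(\kappa,\Theta')-\Psi(\kappa,\Theta)-J(\kappa,\Theta)(\Theta'-\Theta)}
\leq L\nm{\Theta'-\Theta}^2\label{eq:rem}
\end{equation}
for all $\kappa\in\Omega$ and $\Theta,\Theta'\in\mho$. In
\cite[Theorem 1]{Nino}, such a bound is taken from \cite{PatilBounds}, and the
state is confined to a region on which
$3\Tb^2L^2\leq k_2(k_{\min}-\lambda_V)$, where $k_{\min}\leq k_3/2$ and
$\lambda_V>0$. The trajectories certified there thus remain in a set $\Omega$
for which
\begin{equation}
k_2k_3\geq6L^2\Tb^2.\label{eq:cert}
\end{equation}
Let $\Theta^{\ast}$ be any weight vector with
$\nm{\Theta^{\ast}}\leq\underline{\Theta}$, as required by (\ref{eq:proj}).
Define the errors of this network and of the best constant as
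\[
\overline{\varepsilon}\triangleq\sup_{\kappa\in\Omega}
\nm{h(\kappa)-\Psi(\kappa,\Theta^{\ast})},\qquad
\varepsilon_0\triangleq\inf_{v\in\R^n}\sup_{\kappa\in\Omega}\nm{h(\kappa)-v}.
\]

\begin{thm}\label{thm:collapse}
Consider the origin-centered design with any depth, widths, and initial weights.
Suppose that $\kappa(t)\in\Omega$ for all $t\geq0$, that (\ref{eq:rem}) and
(\ref{eq:cert}) hold, and that
$\varepsilon_0\geq2\overline{\varepsilon}+\overline{\omega}$. Then all weights
other than the output biases decay exponentially:
\begin{equation}
\nm{w(t)}\leq\nm{w(0)}\exp\Big(2+\frac{\gamma\nm{z(0)}^2}{2\Tb^2}
-\frac{\gamma k_3t}{10}\Big).\label{eq:decay}
\end{equation}
Moreover, $\overline{c}\triangleq\sum_ic_i$ satisfies
\begin{equation}
\sup_{\kappa\in\Omega}\nm{\Psi(\kappa,\Th)-\overline{c}}\leq L\nm{w}^2,\qquad
\dot{\overline{c}}=(b+1)\gamma r-(\gamma k_3+\mu)\overline{c}+O(\nm{w}).
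\label{eq:pid}
\end{equation}
Up to exponentially decaying terms, the controller is therefore a PID controller
whose leaky integrator is limited by the projection.
\end{thm}
\begin{IEEEproof}
Apply (\ref{eq:rem}) to the pair $(c,w)$ and $(c,0)$ in both orders. By
(\ref{eq:dead}), on $\Omega\times\mho$,
\begin{equation}
\nm{\Psi-\overline{c}}\leq L\nm{w}^2,\qquad
\Big\Vert\frac{\partial\Psi}{\partial w}w\Big\Vert\leq2L\nm{w}^2.
\label{eq:quad}
\end{equation}
At $\Theta^{\ast}$, the first bound gives
$\varepsilon_0\leq\overline{\varepsilon}+L\Tb^2$, so that
$\overline{\varepsilon}+\overline{\omega}\leq L\Tb^2$. Let
$s\triangleq L\nm{r}/k_3$. The second bound, (\ref{eq:update}), and $\mu\geq0$
give
\begin{equation}
\frac{\dd}{\dd t}\nm{w}^2\leq2\gamma k_3(2s-1)\nm{w}^2.\label{eq:wdot}
\end{equation}
It remains to show that $s$ is below $1/2$ on average.

Let $\widetilde\Theta\triangleq\Theta^{\ast}-\Th$,
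$a\triangleq\nm{\widetilde\Theta}/\Tb\in[0,2]$, and
$V\triangleq\frac12\nm{z}^2+\frac1{2\gamma}\nm{\widetilde\Theta}^2$. Using
$\Delta+H=h-\omega$ in (\ref{eq:loop}), together with (\ref{eq:proj}),
(\ref{eq:rem}), and (\ref{eq:cert}), yields
\begin{align*}
\dot V&\leq-k_2\nm{r}^2+\nm{r}\big(L\nm{\widetilde\Theta}^2
+\overline{\varepsilon}+\overline{\omega}\big)
-k_3\nm{\widetilde\Theta}^2+k_3\Tb\nm{\widetilde\Theta}\\
&\leq k_3\Tb^2\big(-6s^2+s+sa^2-a^2+a\big).
\end{align*}
Now $sa^2-2s^2\leq a^4/8\leq a^3/4$, and $a-a^2+a^3/4=a(1-a/2)^2\leq1/3$ on
$[0,2]$. Hence the last bracket is at most $-4s^2+s+\frac13$. This concave
function is negative at $s=\frac9{20}$ and has slope $-\frac{13}5$ there, so
\[
\dot V\leq-\frac{13}{5}k_3\Tb^2\Big(s-\frac9{20}\Big).
\]
Since $V\geq0$, it follows that
$\int_0^t(2s-1)\leq-t/10+V(0)/(k_3\Tb^2)$. Integrating (\ref{eq:wdot}) and using
$\nm{\widetilde\Theta(0)}\leq2\Tb$ gives (\ref{eq:decay}). Finally,
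$\dot c_i=\gamma P_i^{\top}r-(\gamma k_3+\mu)c_i$, where $r$ is bounded and
$P_i=I+O(\nm{w})$ by (\ref{eq:dead}) and smoothness. Summing over $i$ gives
(\ref{eq:pid}).
\end{IEEEproof}

\begin{rem}
Theorem \ref{thm:collapse} is consistent with the ultimate bound in
\cite{Nino}, and identifies what that bound certifies. If $\omega=0$, then
either the ideal network fails to halve the error of a constant, or the adapted
network loses all dependence on its input. The latter happens even if $h$ is
exactly realizable and the weights start at their ideal values.
\end{rem}

\subsection{Depth as Integral Gain}

The integral gain in (\ref{eq:pid}) is $\lambda\triangleq(b+1)\gamma$, because
each pre-activation shortcut passes one bias directly to the output. At large
depth this effect determines the tracking error without condition
(\ref{eq:cert}). Define $F\triangleq\dot H+\gamma k_3H$, and let $e_0$ solve
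$\dot e_0=-k_1e_0+F$ with $e_0(0)=0$. Consider initial conditions with
\begin{equation}
\nm{w_0(0)}\leq M,\qquad\max_{i\geq1}\nm{w_i(0)}\leq\frac M{\sqrt m},\qquad
\nm{z(0)}^2+\frac{\nm{\Psi(\kappa(0),\Th(0))}^2}{\lambda}\leq\delta^2.
\label{eq:init}
\end{equation}
The second condition says that the weights are spread evenly over the residual
blocks.

\begin{thm}\label{thm:gain}
Consider the origin-centered design with fixed gains and fixed $\Tb$, under
Assumptions \ref{as:target} and \ref{as:gain}. Let $H\in\mathcal{C}^2$ have
bounded first and second derivatives, and let $2\leq\ell_i\leq\overline{\ell}$
for all $i$ and a fixed $\overline{\ell}$. For every $M>0$ there is a
$\delta>0$, and for every $\delta>0$ there is an $M>0$, such that the following
holds. For all sufficiently large $b$, every solution that satisfies
(\ref{eq:init}) is bounded and obeys $\nm{w(t)}\leq C\ee^{-\gamma k_3t/2}$ and
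\[
\limsup_{t\to\infty}\nm{z}\leq\frac Cb,\qquad
\limsup_{t\to\infty}\Big\Vert e-\frac{e_0}{\lambda}\Big\Vert
\leq\frac C{b^{3/2}},\qquad
\limsup_{t\to\infty}\nm{H-\Psi}\leq\frac C{\sqrt b}.
\]
\end{thm}
\begin{IEEEproof}
Fix $\overline{z},\overline{B}>0$ and $B\in(0,\overline{B}]$, and let
$a(t)\triangleq B^2\ee^{-\gamma k_3t}$. Constants may depend on $\overline{z}$
and $\overline{B}$, but not otherwise on $B$, $M$, or $\delta$. Consider the
maximal initial time interval on which
\begin{equation}
\nm{z}\leq\overline{z},\qquad\nm{w_0}^2\leq a,\qquad
\max_{i\geq1}\nm{w_i}^2\leq a/m.\label{eq:boot}
\end{equation}

\emph{Network estimates.} By induction, the output of the $j$th hidden layer of
block $i$ has norm at most $C(\nm{w_i}+\nm{w_i}^j\nm{y_i})$. Since
$\ell_i\geq2$ and $\nm{w_i}\leq\Tb$, the chain rule gives
\[
\nm{N_i}\leq C\nm{w_i}^2(1+\nm{w_i}\nm{y_i}),\quad
\Big\Vert\frac{\partial N_i}{\partial w_i}\Big\Vert
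\leq C\nm{w_i}(1+\nm{w_i}\nm{y_i}),\quad
\Big\Vert\frac{\partial N_i}{\partial y_i}\Big\Vert\leq C\nm{w_i}^3.
\]
Thus $\nm{y_{i+1}}\leq(1+C\nm{w_i}^2)\nm{y_i}+\nm{c_i}+C\nm{w_i}^2$. Since
$\nm{y_0}\leq C$, $\sum_i\nm{w_i}^2\leq\Tb^2$, and
$\sum_i\nm{c_i}\leq\sqrt m\,\Tb$, it follows that $\nm{y_i}\leq C\sqrt m$. Hence
$\nm{w_i}\nm{y_i}\leq C$ for every $i\geq0$. By (\ref{eq:jac}) and
(\ref{eq:boot}), $\nm{P_i-I}\leq Ca/\sqrt m$. Using
\[
J\Th-\Psi=\sum_i(P_i-I)c_i
+\sum_i\Big(P_i\frac{\partial N_i}{\partial w_i}w_i-N_i\Big)
\]
and (\ref{eq:jac}) then yields
\begin{equation}
\nm{JJ^{\top}-mI}\leq Ca\sqrt m,\qquad\nm{J\Th-\Psi}\leq Ca,\qquad
\nm{\partial\Psi/\partial\kappa}\leq Ca.\label{eq:est}
\end{equation}

\emph{Energy estimate.} Let $E\triangleq H-\Psi$. By (\ref{eq:loop}),
$\nm{\dot\kappa}\leq C(1+\nm{E})$. Differentiating $E$ and using
(\ref{eq:update}) and (\ref{eq:est}) gives
\begin{equation}
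\dot E=-\lambda r-\gamma k_3E+F+\mu J\Th+\zeta,\qquad
\nm{\zeta}\leq Ca\big(1+\nm{E}+\sqrt\lambda\nm{r}\big).\label{eq:Edot}
\end{equation}
Since $\nm{J\Th+E}\leq C$, the product $E^{\top}J\Th$ is nonpositive unless
$\nm{E}\leq C$. In that case
$\mu\leq\gamma\nm{r}\nm{J\Th}/\underline{\Theta}^2\leq C$. So
$\mu E^{\top}J\Th\leq C$ in both cases. Let
$U\triangleq\frac\lambda2\nm{z}^2+\frac12\nm{E}^2$ and
$\nu\triangleq\min\{k,\gamma k_3/2\}$. The terms $\pm\lambda r^{\top}E$ cancel
in $\dot U$, which leaves $\dot U\leq-(2\nu-Ca)U+C$. By Gr\"onwall's inequality
and (\ref{eq:init}),
\begin{equation}
U(t)\leq\ee^{2C_1B^2}\ee^{-2\nu t}U(0)+C,\qquad
\nm{z(t)}\leq\ee^{C_1B^2}\delta\,\ee^{-\nu t}+C/\sqrt m,\label{eq:U}
\end{equation}
for a constant $C_1$. Moreover,
$\frac{\dd}{\dd t}\nm{w_i}^2\leq(C\nm{r}-2\gamma k_3)\nm{w_i}^2$. For large $b$,
(\ref{eq:U}) therefore gives
$\nm{w_i(t)}^2\leq\ee^{C_2\delta}\nm{w_i(0)}^2\ee^{-\gamma k_3t}$ for a constant
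$C_2$. If
\[
\ee^{C_1B^2}\delta<\overline{z},\qquad\ee^{C_2\delta}M^2<B^2,
\]
and $b$ is large, then the inequalities in (\ref{eq:boot}) are strict, and by
continuity they hold for all time. Given $M$, take $\overline{z}=1$,
$B=\overline{B}=2M$, and $\delta$ small. Given $\delta$, take
$\overline{z}=2\delta$, $\overline{B}=1$, $B$ small, and then $M$ small. This
proves boundedness and the decay of $w$.

\emph{Steady state.} Since $P_i\to I$, the update law gives $c_i-c_j\to0$ for
all $i,j$. Also $\Psi-\sum_ic_i\to0$, and $\limsup\nm{\Psi}\leq C$ by
(\ref{eq:U}). Hence $\limsup\nm{\Th}\leq C/\sqrt m<\underline{\Theta}$ for large
$b$, and eventually $\mu=0$. Define
$\widetilde z=(\widetilde e,\widetilde r)\triangleq z-(e_0,F)/\lambda$. Since
$e_0$, $F$, and $\dot F$ are bounded and $\Delta$ is Lipschitz in $z$,
(\ref{eq:loop}) and (\ref{eq:Edot}) become
\[
\dot{\widetilde e}=\widetilde r-k_1\widetilde e,\qquad
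\dot{\widetilde r}=-k_2\widetilde r-\widetilde e+\Delta(t,\widetilde z)+E
+O(1/\lambda),\qquad
\dot E=-\lambda\widetilde r-\gamma k_3E+\zeta,
\]
where $\zeta\to0$. The function
$\widetilde U\triangleq\frac\lambda2\nm{\widetilde z}^2+\frac12\nm{E}^2$
satisfies $\dot{\widetilde U}\leq-\nu\widetilde U+C/\lambda+C\nm{\zeta}^2$. Thus
$\limsup\widetilde U\leq C/\lambda$, which gives the first and third bounds.
Finally, $p\triangleq\lambda\widetilde e+E$ satisfies
$\dot p=-k_1p+(k_1-\gamma k_3)E+\zeta$. Hence
$\limsup\nm{p}\leq C/\sqrt\lambda$, which gives the second bound.
\end{IEEEproof}

If $H$ does not tend to zero, neither does $e_0$, since otherwise Barbalat's
lemma would give $F\to0$ and then $H\to0$. In that case the order $1/b$ is
exact. The next result shows that the shortcuts are responsible for it.

\begin{prop}\label{prop:plain}
Let Assumptions \ref{as:target} and \ref{as:gain} hold, and suppose that $H$ is
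Lipschitz and does not tend to zero. For the origin-centered design with $b=0$,
fixed gains, and fixed $\Tb$, there is a constant $c_{\ast}>0$ such that
$\limsup_{t\to\infty}\nm{z}\geq c_{\ast}$ for every number of layers, all
widths, and all initial conditions.
\end{prop}
\begin{IEEEproof}
By the arithmetic-geometric mean inequality, the product of the norms of $j$
distinct weight matrices and $j$ activation slopes is at most
$(\overline{\sigma}^2\Tb^2/j)^{j/2}$, which is summable in $j$. Summing over the
layers bounds first every hidden output, and then $\nm{J}$, by
$C(1+\nm{\kappa})$ on $\mho$, where $C$ is independent of the depth and the
widths. Thus $\nm{\Psi}\leq C(1+\nm{\kappa})\nm{\Th}$. Suppose that
$z_{\infty}\triangleq\limsup\nm{z}\leq1$. Then (\ref{eq:update}) gives
$\limsup\nm{\Th}\leq Cz_{\infty}$, and integrating (\ref{eq:loop}) gives
\[
\limsup_{t\to\infty}\ \sup_{0\leq s\leq1}
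\Big\Vert\int_t^{t+s}H\Big\Vert\leq Cz_{\infty}.
\]
The left side is positive and does not depend on the network.
\end{IEEEproof}

\section{Relation to the Reported Experiment}

No new experiment is reported here. The flight test in \cite{Nino} used $b=4$
and $k_3=10^{-6}$ for 360 s, which is far shorter than the time scale
$1/(\gamma k_3)$. Theorems \ref{thm:collapse} and \ref{thm:gain} therefore do not
show that the weights collapsed in that test. They do suggest how such tests
should be read. The reported learning rates were $0.025$ for the ResNet and
$0.1$ for the DNN. These give the similar integral gains $\lambda=0.125$ and
$\lambda=0.1$, and the two tracking errors differed by about five percent. A PID
controller with integral gain $\lambda$ is thus the natural baseline.
Furthermore, by the last bound in Theorem \ref{thm:gain}, a network that ignores
its input can have a small approximation error along the trajectory. Evidence of
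learning requires a further test, such as freezing the weights.

\section{Conclusion}

Depth can improve a pre-activation ResNet controller in two different ways. In
the origin-centered design, under the conditions of Theorems \ref{thm:collapse}
and \ref{thm:gain}, the network loses its dependence on the input and depth
supplies integral gain. In the anchored design, for Lipschitz plants dominated
by the fixed feedback, depth reduces the averaged tracking error to the
disturbance level at bounded gain for every target of dimension less than $n$,
and this can fail at dimension $n$. It remains open whether a zeroth block of
fixed size that moves far from its anchor can overcome this threshold.

\end{document}
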